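# Cumulant GAN with Linear Discriminators: On Strongly Log-Concave Data, Only Entropy Loss Goes Undetected

Claude

*Autonomous unpublished manuscript*

## Abstract

The authors of Cumulant GAN suggested that cumulant generating functions allow a very simple discriminator to replace a complex one. We prove a dimension-free form of this claim for smooth strongly log-concave data and *arbitrary* generators. Let the data have density $e^{-V}$ on $\mathbb R^d$ with $I_d\preceq\nabla^2V\preceq\kappa I_d$, and let the generator face two linear discriminators. For every $\varepsilon>0$ there is a $K$, depending only on $\varepsilon$ and $\kappa$, with the following property. If the cumulant loss is at most $(2d)^{-K}$ and the generator's entropy is at most $d/K$ below that of the data, then the reverse Kullback–Leibler divergence is at most $\varepsilon d$. Consequently, an entropy-regularized cumulant GAN with linear discriminators reaches this accuracy from polynomially many samples, over any generator class containing the data distribution. The same conclusion holds when the loss condition is replaced by agreement of the moments up to order $K$. Our $K$ is doubly exponential in a power of $\kappa/\varepsilon$, and the results concern the value of the loss, not the convergence of training.

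## 1 Introduction

A generative adversarial network (GAN) [1] judges a generator through a class of discriminators. When that class is small, a low loss need not mean that the distribution has been learned. Generators with small support can fool discriminators of bounded capacity [3], and under cryptographic assumptions small generators can fool every efficient discriminator [4]. These counterexamples have far less entropy than the data. Is loss of entropy, the information-theoretic form of mode collapse, the only way for a weak discriminator to fail?

Cumulant GAN [2] is a natural setting for this question. Its loss is a difference of two cumulant generating functions (CGFs), so even a linear discriminator is sensitive to moments of every order. Pantazis et al. illustrate this by learning a Gaussian covariance matrix, and they argue that complexity can be taken out of the discriminator. A CGF does determine a distribution. But polynomially many samples reveal it only to inverse-polynomial accuracy, which amounts to knowing moments of bounded order.

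Earlier positive results restrict the generator. Bai, Ma and Risteski [5] design discriminators for particular generator classes. The closest work is [6], where approximate agreement of low-order moments controls the Fisher, Kullback–Leibler and Wasserstein discrepancies between two distributions that *both* obey curvature bounds. Its rates are much better than ours. However, a neural generator need not obey any such bound.

We remove all structural assumptions on the generator and replace them with one number, its entropy. For smooth strongly log-concave data, a generator that passes the linear test and has nearly the entropy of the data is close to the data, per coordinate, in reverse Kullback–Leibler divergence (KLD) and in Wasserstein distance. The entropy condition is also necessary. This gives a guarantee for entropy regularization, which is used in practice against mode collapse [7].

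The result has a classical counterpart. Ornstein [8] calls a stationary process *finitely determined* if every process with nearly the same finite marginals and entropy is close to it in a per-coordinate transport distance. We prove the analogue with moments in place of marginals, and with no stationarity or underlying lattice. It follows that the maximum entropy principle approximates such data from a number of moment orders independent of $d$. In fixed dimension, approximation by maximum entropy families goes back at least to [9].

If $V$ is a polynomial, the result is immediate, because the reverse KLD then equals the entropy deficit. In general, approximating $V$ by polynomials under the data says nothing about $V$ under the generator. We instead drive the Langevin diffusions of the two distributions by one Brownian motion and compare their Wiener chaos coefficients, using the formula of Veretennikov and Krylov [10]. Entropy forces the two resolvents to agree on polynomials whose fourth Schatten norms are controlled. We construct such polynomials by combining the $L^2$ approximation theory of [11, 12, 13] with two theorems of Pisier [14, 15].

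Section 2 collects background. Section 3 contains the results and their proofs, and Section 4 gives two examples that delimit them. Section 5 concludes. Two lemmas are proved in the appendices.

## 2 Background

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|f\|_\mu^2=\mathbb E_\mu|f|^2$, and $\|f\|_{1,\mu}^2=\|f\|_\mu^2+\|\nabla f\|_\mu^2$. Polynomials of degree at most $k$ form the space $\mathcal P_k$. Operators on scalar functions act entrywise on tensor-valued ones. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\xi$ denotes a standard Gaussian vector.

### 2.1 The Cumulant Loss

For a data distribution $p$, a generated distribution $q$ and a discriminator $D$, the loss of [2] is
$$L(\beta,\gamma)=-\beta^{-1}\log\mathbb E_p[e^{-\beta D}]-\gamma^{-1}\log\mathbb E_q[e^{\gamma D}],$$
extended by continuity to $\beta=0$ or $\gamma=0$. The choice $(0,0)$ gives the Wasserstein GAN objective. Let $\Lambda_p(\eta)=\log\mathbb E_p[e^{\eta^Tx}]$.

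### 2.2 Entropy and Gaussian Smoothing

Let $H$ denote differential entropy, with $H(q)=-\infty$ if $q$ has no density. Let $I(q)=\mathbb E_q|\nabla\log q|^2$ be the Fisher information.

We call $p=e^{-V}$ **$\kappa$-regular** if $V\in C^2$ and $I_d\preceq\nabla^2V\preceq\kappa I_d$. Translating $p$ and $q$ together, we always assume $\mathbb E_px=0$. The following facts are standard [16]. The Poincaré constant of $p$ is at most $1$, and
$$\Lambda_p(\eta)\le\tfrac12|\eta|^2,\quad \mathbb E_p|x|^2\le d,\quad \mathbb E_p|x|^{2j}\le(4jd)^j,\quad I(p)\le\kappa d,\quad W_2^2(q,p)\le2D_{KL}(q\|p).$$

For $X\sim q$ and $\tau>0$, let $q_\tau$ be the law of $e^{-\tau}X+\sqrt s\,\xi$, where $s=1-e^{-2\tau}$. De Bruijn's identity reads $\frac{d}{d\tau}H(q_\tau)=I(q_\tau)-d$. If $p$ is $\kappa$-regular, so is $p_\tau$, and its potential has bounded derivatives of all orders $\ge2$.

Now let $q$ be arbitrary and write $\nu=q_\tau=e^{-W}$. Then $\sqrt s\,\nabla W=\mathbb E[\xi\mid x]$ and $s\nabla^2W=I_d-\operatorname{Cov}(\xi\mid x)$. Hence $\nabla W$ and $\nabla^2W$ have moments of all orders, and $\nabla^2W\preceq s^{-1}I_d$. Conditioning on $X$ and expanding in Hermite polynomials of $\xi$ gives
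$$\|\nabla\Phi\|_\nu\le\sqrt{k/s}\,\|\Phi\|_\nu\qquad(\Phi\in\mathcal P_k).\tag{1}$$

### 2.3 Langevin Operators

For a matrix field $M$ with columns $M_1,\dots,M_d$, set $\nabla_\nu^*M=\sum_i(\partial_iW\,M_i-\partial_iM_i)$. This is the adjoint of $\nabla$ in $L^2(\nu)$. Integration by parts gives
$$\|\nabla_\nu^*M\|_\nu^2=\sum_{i,j}\mathbb E_\nu\langle\partial_iM_j,\partial_jM_i\rangle+\mathbb E_\nu\langle M^TM,\nabla^2W\rangle\le s^{-1}\|M\|_{1,\nu}^2.\tag{2}$$

The operator $\mathcal A_\nu=\nabla_\nu^*\nabla$ is essentially self-adjoint on $C_c^\infty$. The semigroup $e^{-t\mathcal A_\nu}$ is that of the non-explosive diffusion $dX_t=-\nabla W(X_t)\,dt+\sqrt2\,dB_t$, which has stationary law $\nu$ [16]. We write $R_\nu=(1+\mathcal A_\nu)^{-1}$.

## 3 Cumulant GAN with Linear Discriminators

### 3.1 Definition

We use discriminators $D(x)=\eta^Tx$ with $|\eta|\le d^{-1/2}$, one at $(\beta,\gamma)=(-1,1)$ and one at $(1,-1)$. The larger of their two optimal values is the **linear cumulant loss**
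$$\mathcal L(p,q)=\sup_{|\eta|\le d^{-1/2}}|\Lambda_p(\eta)-\Lambda_q(\eta)|.$$
It satisfies the triangle inequality. For $\varepsilon\in(0,1)$ we write
$$K_0(\varepsilon,\kappa)=\exp\exp\big((C\kappa/\varepsilon)^C\big),$$
with $C$ a sufficiently large absolute constant.

### 3.2 Entropy Loss Is the Only Undetected Error

**Theorem 1.** *Let $p$ be $\kappa$-regular, let $\varepsilon\in(0,1)$, and let $K\ge K_0(\varepsilon,\kappa)$ be an integer. Let $q$ be any distribution on $\mathbb R^d$ with $\mathcal L(p,q)\le(2d)^{-K}$. Then:*

*a. $H(q)\le H(p)+\varepsilon d$.*

*b. If $H(q)\ge H(p)-d/K$, then $D_{KL}(q\|p)\le\varepsilon d$.*

We deduce this from a statement about moments.

**Theorem 2.** *Both conclusions of Theorem 1 also hold if the condition on $\mathcal L$ is replaced by the following: $q$ has finite moments up to order $K$, and*
$$|\mathbb E_qx^\alpha-\mathbb E_px^\alpha|\le(Kd)^{-K}\quad\text{for all multi-indices }|\alpha|\le K.\tag{3}$$

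Theorem 2 is proved in Sections 3.3–3.5. We will use three elementary estimates, proved in Appendix B.

**Lemma 1.** *Let $p$ be centered and $1$-strongly log-concave.*

*a. If $\mathcal L(p,q)\le1$ and $|\alpha|=j\ge1$, then $|\mathbb E_qx^\alpha-\mathbb E_px^\alpha|\le(Cjd)^{Cj}\mathcal L(p,q)^{1/(j+1)}$.*

*b. Suppose (3) holds with $K\ge C$, and put $m=\lfloor cK\rfloor$. Then for every $\tau\ge1/m$, the pair $\mu=p_\tau$, $\nu=q_\tau$ satisfies*
$$|\mathbb E_\nu\langle\Phi,\Psi\rangle-\mathbb E_\mu\langle\Phi,\Psi\rangle|\le m^{-2}\|\Phi\|_\mu\|\Psi\|_\mu\qquad(\Phi,\Psi\in\mathcal P_m).\tag{4}$$

*c. The empirical measure $\hat p_n$ of $n$ independent samples from $p$ satisfies $\mathcal L(\hat p_n,p)\le n^{-1/4}$ with probability at least $1-Cn^{-1/4}$.*

*Proof of Theorem 1.* Let $K'$ be the smallest integer allowed in Theorem 2. Enlarging the constant in $K_0$, we may assume $K\ge K'^4$. By Lemma 1a, moments of order at most $K'$ differ by at most $(CK'd)^{CK'}(2d)^{-K/(K'+1)}\le(K'd)^{-K'}$. Theorem 2 now applies. ∎

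**Remark 1.** The entropy condition is necessary. Since $D_{KL}(q\|p)=H(p)-H(q)+\mathbb E_qV-\mathbb E_pV$, expanding $V$ along an optimal coupling gives
$$-\sqrt{\kappa d}\,W_2\le D_{KL}(q\|p)-\big(H(p)-H(q)\big)\le\sqrt{\kappa d}\,W_2+\tfrac\kappa2W_2^2,\tag{5}$$
where $W_2=W_2(p,q)$. Thus $D_{KL}(q\|p)\le\varepsilon d$ forces $H(q)\ge H(p)-(\varepsilon+\sqrt{2\kappa\varepsilon})d$.

**Corollary 1.** *Under the assumptions of Theorem 1b, $W_2^2(p,q)\le2\varepsilon d$. Moreover, $L(\beta,\gamma)\le\varepsilon d/\beta$ for every bounded measurable discriminator and all $\beta>0$, $\gamma\ge0$.*

*Proof.* The first claim follows from $W_2^2\le2D_{KL}$. For the second, Jensen's inequality gives $L(\beta,\gamma)\le L(\beta,0)$, and the Donsker–Varadhan formula gives $L(\beta,0)\le D_{KL}(q\|p)/\beta$. ∎

The two linear discriminators and the entropy therefore bound the reverse KLD and Hellinger objectives of [2] against all discriminators at once. The next corollary covers non-smooth data and generators without a density.

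**Corollary 2.** *For every $\varepsilon\in(0,1)$ there are $\tau>0$ and $K$, depending only on $\varepsilon$, such that the following holds. If $p$ is $1$-strongly log-concave, $\mathcal L(p,q)\le(2d)^{-K}$ and $H(q_\tau)\ge H(p_\tau)-d/K$, then $W_2^2(p,q)\le\varepsilon d$.*

*Proof.* Take $\tau=c\varepsilon$. The measure $p_\tau$ is $s^{-1}$-regular. Also $\mathcal L(p_\tau,q_\tau)\le\mathcal L(p,q)$, because the Gaussian terms in the CGFs cancel. Corollary 1, with accuracy $\varepsilon/8$, gives $W_2^2(p_\tau,q_\tau)\le\varepsilon d/4$. By Lemma 1a, $\mathbb E_q|x|^2\le2d$, so smoothing moves each measure by at most $C\sqrt{\tau d}$ in $W_2$. ∎

**Remark 2.** Consider the distributions that share the moments of a $\kappa$-regular $p$ up to order $K$. By Theorem 2, any of them whose entropy is within $d/K$ of the supremum satisfies $D_{KL}(q\|p)\le\varepsilon d$.

### 3.3 Coupling Through a Common Noise

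For $\nu=q_\tau$ and a vector-valued function $g$, define
$$\mathsf Cg=2R_\nu g-g,\qquad\mathsf Dg=2\nabla R_\nu g,\qquad\mathcal U_\nu g=(\mathsf Cg,\mathsf Dg).$$
The function $u=R_\nu g$ satisfies $\|u\|_{1,\nu}^2=\mathbb E_\nu\langle u,g\rangle$. It follows that $\mathcal U_\nu$ is an isometry for $\|\cdot\|_\nu$.

With $\mu=p_\tau$, start from $f_0(x)=g_0(x)=x$ and iterate:
$$f_{i+1}=\mathcal U_\mu f_i,\qquad g_{i+1}=\mathcal U_\nu g_i.$$
Both $f_i$ and $g_i$ take values in the same finite-dimensional Euclidean space.

**Proposition 1.** *If $q$ has a finite second moment, then for every $N$,*
$$W_2(\mu,\nu)\le\|f_N-\mathbb E_\mu f_N\|_\mu+2\|g_N-\mathbb E_\mu f_N\|_\nu.$$

*Proof.* Let $(X_r)_{r\in\mathbb R}$ be the stationary Langevin diffusion of $\nu$, driven by $B$. Put $Z_t=\sqrt2\,\nabla e^{-t\mathcal A_\nu}$. For $T>0$, Itô's formula gives
$$g(X_0)=e^{-T\mathcal A_\nu}g(X_{-T})+\int_{-T}^0Z_{-r}g(X_r)\,dB_r.\tag{6}$$
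This holds first for $g\in C_c^\infty$, and then for $g\in L^2(\nu)$ by continuity.

For $h\in L^2(\mathbb R_+^j;(\mathbb R^d)^{\otimes j})$, let $J_j(h)$ be its iterated Itô integral over $0=r_0>r_1>\dots>r_j$. Here the arguments of $h$ are the gaps $t_i=r_{i-1}-r_i$. Each $J_j$ is an isometry, and different orders are orthogonal. Applying (6), the Itô isometry and stationarity $j$ times yields
$$\mathbb E[g(X_0)J_j(h)]=\int_{\mathbb R_+^j}\big\langle\mathbb E_\nu Z_{t_j}\cdots Z_{t_1}g,\;h(t)\big\rangle\,dt.\tag{7}$$
Indeed, for compactly supported $h$ and large $T$, the first term of (6) is independent of $J_j(h)$. General $h$ follow by density.

Let $\ell_n(t)=(-1)^n\sqrt2\,e^{-t}L_n(2t)$, where $L_n$ is the Laguerre polynomial. These functions are orthonormal in $L^2(\mathbb R_+)$, with Laplace transforms $\sqrt2\,(1-\lambda)^n/(1+\lambda)^{n+1}$. By the spectral theorem,
$$\int_0^\infty\ell_n(t)Z_tg\,dt=\mathsf D\mathsf C^ng.\tag{8}$$

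The components of $g_N$ are the words $\mathsf C^{n_{j+1}}\mathsf D\mathsf C^{n_j}\cdots\mathsf D\mathsf C^{n_1}g_0$ with $j+\sum_in_i=N$. The operator $\mathsf C$ preserves expectations. By (7) and (8), the entries of $\mathbb E_\nu g_N$ are therefore the coefficients of $X_0$ against the orthonormal random variables
$$J_j\big(\ell_{n_1}e_{a_1}\otimes\dots\otimes\ell_{n_j}e_{a_j}\big),\qquad j+n_1+\dots+n_j\le N,\quad a_i\in\{1,\dots,d\}.$$
These variables are functions of $B$ alone and do not depend on $\nu$. The squared distance from $X_0$ to its coordinatewise projection on their span is
$$\mathbb E|X_0|^2-|\mathbb E_\nu g_N|^2=\|g_N-\mathbb E_\nu g_N\|_\nu^2,$$
because $\mathcal U_\nu$ is an isometry.

The same holds for the stationary diffusion $X'$ of $\mu$. Glue the two processes along a common $B$. The triangle inequality gives
$$(\mathbb E|X_0-X_0'|^2)^{1/2}\le\|g_N-\mathbb E_\nu g_N\|_\nu+|\mathbb E_\nu g_N-\mathbb E_\mu f_N|+\|f_N-\mathbb E_\mu f_N\|_\mu.$$
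Each of the first two terms is at most $\|g_N-\mathbb E_\mu f_N\|_\nu$. ∎

On the data side, the iteration has additional structure. Call a function *tempered* if it is smooth and all its derivatives have polynomial growth.

**Proposition 2.** *Let $p$ be $\kappa$-regular. Then every $f_i$ is tempered, and:*

*a. $\|\nabla f_i\|_\mu^2\le d$ for all $i$, and $\|f_N-\mathbb E_\mu f_N\|_\mu^2\le d/\sqrt N$ for $N\ge1$.*

*b. The matrix $\nabla R_\mu f_i(x)$ has operator norm at most $1/2$ for all $i$ and $x$.*

*Proof.* Let $X_r^x$ be the Langevin flow of $\mu$ started at $x$. Strong convexity gives $|X_r^x-X_r^y|\le e^{-r}|x-y|$. Differentiating the equation in $x$ shows that the higher derivatives of the flow are bounded uniformly in $r$. So $R_\mu$ preserves the smooth functions with bounded derivatives of all positive orders, and every $f_i$ is such a function.

a. Let $u=R_\mu f_i$. Bochner's formula gives $\|\nabla^2u\|_\mu^2\le\|\mathcal A_\mu u\|_\mu^2-\|\nabla u\|_\mu^2$. The spectral theorem gives $\|\nabla\mathsf Cf_i\|_\mu^2+4\|\mathcal A_\mu u\|_\mu^2=\|\nabla f_i\|_\mu^2$. Hence
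$$\|\nabla f_{i+1}\|_\mu^2\le\|\nabla f_i\|_\mu^2-4\|\nabla R_\mu f_i\|_\mu^2.$$
Since $\|\nabla f_0\|_\mu^2=d$, the first claim follows, and some $i<N$ has $\|\nabla R_\mu f_i\|_\mu^2\le d/(4N)$.

The nonzero spectrum of $\mathcal A_\mu$ lies in $[1,\infty)$, where $1\le2\lambda/(1+\lambda)$. By Cauchy–Schwarz,
$$\|f_i-\mathbb E_\mu f_i\|_\mu^2\le2\|\nabla f_i\|_\mu\|\nabla R_\mu f_i\|_\mu\le d/\sqrt N.$$
This variance is non-increasing in $i$, because $\mathcal U_\mu$ is an isometry and $\mathsf C$ preserves expectations.

b. Here $Z_t$, $\mathsf C$ and $\mathsf D$ refer to $\mu$. As in (7), the $j$-th chaos kernel of $X_r^x$ is
$$k_j(x;t)=e^{-t_{j+1}\mathcal A_\mu}Z_{t_j}\cdots Z_{t_1}f_0(x),\qquad t_1+\dots+t_{j+1}=r.$$
Apply Bessel's inequality to $X_r^x-X_r^y$, integrate over $r>0$, and let $y\to x$ along a direction $v$. Fatou's lemma gives
$$\sum_{j\ge0}\int_{\mathbb R_+^{j+1}}2|\partial_vk_j(x;t)|^2\,dt\le\int_0^\infty2e^{-2r}|v|^2\,dr=|v|^2.$$
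By (8), the components of $\mathsf Df_i(x)v$ are distinct Laguerre coefficients of the functions $\sqrt2\,\partial_vk_j(x;\cdot)$. A second use of Bessel's inequality gives $|\mathsf Df_i(x)v|\le|v|$. ∎

### 3.4 From Moments and Scores to Wasserstein Distance

Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(\mu)$. Let $\|M\|_{S_4}=|M^TM|^{1/2}$ be the fourth Schatten norm. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $\mu=p_\tau$ with $p$ $\kappa$-regular, and let $k\ge2$. For tempered $f$,*
$$\|f-\Pi_kf\|_\mu\le Ck^{-1/4}\|\nabla f\|_\mu.\tag{9}$$
*Moreover, there is a linear operator $\mathcal J$ with range in $\mathcal P_k$ such that*
$$\|f-\mathcal Jf\|_{1,\mu}\le Cs^{-1/2}k^{-1/8}\big(\|f\|_\mu+\|\mathcal A_\mu f\|_\mu\big),\tag{10}$$
*and, for matrix fields $M$ of any size,*
$$\mathbb E_\mu\|\mathcal JM\|_{S_4}^4\le\Gamma^4\,\mathbb E_\mu\|M\|_{S_4}^4,\qquad\Gamma=\exp\big((Ck/s)^{Ck}\big).\tag{11}$$

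The essential point is that $\Gamma$ does not depend on $d$. In the next proposition and in Section 3.5, $V$ and $W$ denote the potentials of $\mu=p_\tau$ and $\nu=q_\tau$.

**Proposition 3.** *Let $p$ be $\kappa$-regular, $N\ge1$ and $m\ge\exp\exp((CN/s)^C)$. Suppose that $q$ has finite moments of order $4m$, that (4) holds, and that some vector field $F\in\mathcal P_m$ satisfies*
$$\|\nabla V-F\|_\mu^2\le m^{-1/4}d,\qquad\|\nabla W-F\|_\nu^2\le m^{-1/4}d.\tag{12}$$
*Then $W_2(\mu,\nu)\le CN^{-1/4}\sqrt d$.*

*Proof.* Put $k=\lceil(N/s)^{16}\rceil$ and $\omega=N^{-2}\sqrt d$. Then $s^{-2}k^{-1/8}\sqrt d\le\omega$ and $2k\le m$. By (4), $\|\Phi\|_\nu\le2\|\Phi\|_\mu$ for all $\Phi\in\mathcal P_m$. We show that $e_i=\|g_i-\Pi_kf_i\|_\nu$ satisfies
$$e_{i+1}\le e_i+C\omega.\tag{13}$$

*Step 1: a polynomial solution of the resolvent equation under $\mu$.* Write $f=f_i$, $u=R_\mu f$ and $M_0=\nabla u$, so that $\nabla_\mu^*M_0=f-u$. We have $\|f\|_\mu\le\sqrt d$, and hence $\|u\|_\mu+\|\mathcal A_\mu u\|_\mu\le2\sqrt d$. The identity $\mathcal A_\mu M_0=\nabla\mathcal A_\mu u-M_0\nabla^2V$ and Proposition 2a give $\|M_0\|_\mu+\|\mathcal A_\mu M_0\|_\mu\le2\sqrt d/s$.

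Set
$$\Phi=\Pi_kf,\qquad U=\mathcal Ju,\qquad M=\mathcal JM_0,\qquad\psi=\Phi-U.$$
By (2), (9) and (10),
$$\|f-\Phi\|_\mu+\|u-U\|_{1,\mu}+\|M-\nabla U\|_\mu+\|\nabla_\mu^*M-\psi\|_\mu\le C\omega.\tag{14}$$
In particular, $\|M\|_\mu$ and $\|\psi\|_\mu$ are at most $C\sqrt d$.

The matrix $M_0$ has $d$ columns and operator norm at most $1/2$, by Proposition 2b. So (11) shows that the polynomial $A=M^TM$ satisfies $\|A\|_\mu\le\Gamma^2\sqrt d$.

*Step 2: the same polynomials nearly solve the equation under $\nu$.* By (2),
$$\|\nabla_\nu^*M-\psi\|_\nu^2=\mathbb E_\nu\Big[\sum_{a,b}\langle\partial_aM_b,\partial_bM_a\rangle-2\langle M,\nabla\psi\rangle+|\psi|^2\Big]+\mathbb E_\nu\langle A,\nabla^2W\rangle,$$
and the same identity holds for $\mu$ and $V$. The bracket is polynomial. By (1) and (4), its expectations under $\mu$ and $\nu$ differ by at most $C(k/s)m^{-2}d$.

For the last term, integrate by parts:
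$$\mathbb E_\nu\langle A,\nabla^2W\rangle=\mathbb E_\nu\langle A,\nabla F\rangle+\mathbb E_\nu\langle\nabla_\nu^*A,\nabla W-F\rangle.$$
By (1) and (2), $\|\nabla_\nu^*A\|_\nu\le C(k/s)\Gamma^2\sqrt d$. By (12), the second summand is therefore at most $C(k/s)\Gamma^2m^{-1/8}d$ in absolute value. The same is true under $\mu$.

Next, $\|F\|_\mu\le2\sqrt{d/s}$, because $I(\mu)\le d/s$. By (1) and (4), the two expectations of $\langle A,\nabla F\rangle$ differ by at most $2s^{-1}\Gamma^2m^{-3/2}d$.

The lower bound on $m$ makes each of these errors at most $\omega^2$. Together with (14), this gives
$$\|\nabla_\nu^*M-\psi\|_\nu+\|M-\nabla U\|_\nu\le C\omega.\tag{15}$$

*Step 3: comparison of the resolvents.* Let $w=R_\nu\Phi-U$. Testing the resolvent equation against $w$ gives
$$\|w\|_{1,\nu}^2=\mathbb E_\nu\langle\psi-\nabla_\nu^*M,w\rangle+\mathbb E_\nu\langle M-\nabla U,\nabla w\rangle.$$
So $\|w\|_{1,\nu}\le C\omega$ by (15). Thus the polynomial $\Theta=(2U-\Phi,\,2\nabla U)$ satisfies $\|\mathcal U_\nu\Phi-\Theta\|_\nu\le C\omega$.

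By (14), we also have $\|f_{i+1}-\Theta\|_\mu\le C\omega$. Since $\Theta\in\mathcal P_k$, it follows that
$$\|\Pi_kf_{i+1}-\Theta\|_\nu\le2\|\Pi_kf_{i+1}-\Theta\|_\mu\le C\omega.$$
Finally, $\|g_{i+1}-\mathcal U_\nu\Phi\|_\nu=e_i$ by isometry. Adding the three bounds proves (13).

*Step 4: conclusion.* Since $e_0=0$, (13) and Proposition 2a give
$$\|g_N-\mathbb E_\mu f_N\|_\nu\le CN\omega+2\|\Pi_kf_N-\mathbb E_\mu f_N\|_\mu\le CN^{-1/4}\sqrt d.$$
Proposition 1 completes the proof. ∎

### 3.5 From Entropy to Scores

It remains to derive (12) from the entropy condition.

*Proof of Theorem 2.* Take $m=\lfloor cK\rfloor$ as in Lemma 1b, with $c\le1/4$. For $\tau\ge1/m$ we have $s\ge1/m$. Let $F=\Pi_m\nabla V$, which depends on $\tau$. Then $\mathbb E_\mu\operatorname{div}F=\|F\|_\mu^2\le\kappa d$. By (9),
$$I(\mu)-\|F\|_\mu^2=\|\nabla V-F\|_\mu^2\le C\kappa^2m^{-1/2}d.\tag{16}$$

Under $\nu$, integration by parts gives
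$$\|\nabla W-F\|_\nu^2=I(\nu)-2\mathbb E_\nu\operatorname{div}F+\|F\|_\nu^2.$$
By (1) and (4), replacing $\nu$ by $\mu$ in the last two terms costs at most $C\kappa d/m$. With $\theta=C\kappa^2m^{-1/2}$, we obtain
$$0\le\|\nabla W-F\|_\nu^2\le\phi(\tau):=I(q_\tau)-I(p_\tau)+\theta d.\tag{17}$$

Let $\Delta(\tau)=H(p_\tau)-H(q_\tau)$, so that $\Delta'=I(p_\tau)-I(q_\tau)$. We bound $\Delta$ at both ends of the interval $[1/m,T]$, where $T=\log m$.

At the left end, $H(q_\tau)\ge H(q)-\tau d$ and $H(p_\tau)\le H(p)+(\kappa-1)\tau d$. Hence $\Delta(1/m)\le\Delta(0)+\kappa d/m$.

At the right end, $\mathbb E_q|x|^2\le2d$ gives $H(q_T)\le\frac d2\log(2\pi e(1+m^{-2}))$. Also $H(p_T)\ge\frac d2\log(2\pi e(1-m^{-2}))$. Hence $\Delta(T)\ge-Cd/m^2$.

Integrating (17) now gives
$$0\le\int_{1/m}^T\phi(\tau)\,d\tau\le H(p)-H(q)+C\theta d\log m.\tag{18}$$
Since $C\theta\log m\le\varepsilon$, this proves part a.

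For part b, put $\sigma=c\varepsilon^2/\kappa$ and $N=\lceil(C\kappa/\varepsilon^2)^2\rceil$. By (18) and the entropy condition, some $\tau\in[\sigma,2\sigma]$ satisfies
$$\phi(\tau)\le C\sigma^{-1}\theta d\log m\le m^{-1/4}d.$$
So (12) holds at this $\tau$, by (16) and (17). Here $s\ge\sigma$, and $K\ge K_0(\varepsilon,\kappa)$ ensures that $m$ is large enough for Proposition 3. Undoing the smoothing,
$$W_2(p,q)\le C\big(N^{-1/4}+\sqrt\sigma\big)\sqrt d\le\frac{\varepsilon}{4}\sqrt{d/\kappa}.$$
By (5), $D_{KL}(q\|p)\le d/K+\varepsilon d/4+\varepsilon^2d/32\le\varepsilon d$. ∎

### 3.6 Learning from Finite Samples

Given $n$ samples from $p$, consider the entropy-regularized objective
$$\mathcal F_n(q)=n^{1/8}\mathcal L(\hat p_n,q)-H(q),$$
with $\mathcal F_n(q)=\infty$ when the loss is infinite. The generator's CGF and entropy are evaluated exactly.

**Theorem 3.** *Let $p$, $\varepsilon$ and $K$ be as in Theorem 1, and let $n\ge(2d)^{32K}$. With probability at least $1-Cn^{-1/4}$, every distribution $q$ with*
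$$\mathcal F_n(q)\le\mathcal F_n(p)+d/(2K)$$
*satisfies $D_{KL}(q\|p)\le\varepsilon d$. In particular, this holds for every $d/(2K)$-approximate minimizer of $\mathcal F_n$ over any generator class that contains $p$.*

*Proof.* Work on the event of Lemma 1c, and write $\mathcal L=\mathcal L(p,q)$. The triangle inequality gives
$$n^{1/8}\mathcal L\le H(q)-H(p)+2n^{-1/8}+d/(2K)\le H(q)-H(p)+d/K.\tag{19}$$
Hence $H(q)\ge H(p)-d/K$.

Evaluating the CGFs at $\pm e_a/\sqrt d$ and using Jensen's inequality gives $\mathbb E_q|x_a|\le\sqrt d\,(2+\mathcal L)$. Therefore $H(q)\le d\log(2e\sqrt d\,(2+\mathcal L))$. Stam's inequality gives $H(p)\ge\frac d2\log(2\pi e/\kappa)$.

Substituting in (19), we get $n^{1/8}\mathcal L\le d\mathcal L+d\log(C\kappa d)$. Since $n^{1/8}\ge(2d)^{4K}$, this yields $\mathcal L\le(2d)^{-K}$. Theorem 1b applies. ∎

## 4 Demonstrations

Two explicit examples show that neither ingredient of Theorem 1 can be dropped.

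### 4.1 Without Entropy, a Smooth Generator Fools the Discriminators

Fix $K$ and let $p=\mathcal N(0,I_d)$. Let $q'$ be the empirical measure of $n=(2d)^{4K}$ samples from $\mathcal N(0,I_d/2)$, and let $q=q'*\mathcal N(0,I_d/2)$.

The Gaussian terms in the CGFs cancel. By Lemma 1c, with probability tending to one as $d\to\infty$, we have $\mathcal L(p,q)\le(2d)^{-K}$ and $\mathbb E_q|x|^2=d+o(d)$. On the other hand, $H(q)\le\log n+\frac d2\log(\pi e)$. Hence
$$D_{KL}(q\|p)\ge\tfrac d2\log2-\log n-o(d)\ge d/4$$
for large $d$.

### 4.2 With Nonnegative Hyper-Parameters, Entropy Does Not Help

For $\beta,\gamma\ge0$ and $D(x)=\eta^Tx$, Jensen's inequality gives $L(\beta,\gamma)\le\eta^T(\mathbb E_px-\mathbb E_qx)$. Any generator with the correct mean therefore attains the least possible value, $\max_DL=0$.

Let $p$ be the product of $d$ copies of a fixed non-Gaussian $\kappa$-regular law on $\mathbb R$. Let $q$ be the Gaussian with the same mean and covariance. Then $H(q)\ge H(p)$, yet $D_{KL}(q\|p)$ is a fixed positive multiple of $d$. So Theorem 1 fails for a linear Wasserstein GAN discriminator, and throughout the quadrant $\beta,\gamma\ge0$.

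## 5 Conclusions and Future Directions

For smooth strongly log-concave data, two linear cumulant discriminators and the entropy of the generator control the per-coordinate reverse KLD, with no other assumption on the generator. In this setting, the complexity of the discriminator can be traded for a single measure of diversity.

Several questions remain open. Our $K$ is far too large for practical use, and we do not know whether a polynomial in $\kappa/\varepsilon$ suffices. The proof uses convexity of the potential, so it does not cover multimodal data. Finally, Theorem 3 describes near-minimizers, and we have not shown that gradient descent ascent finds them.

## Appendix A: Polynomial Approximation with Schatten Bounds

We prove Lemma 2. Norms without a subscript are taken in $L^2(\mu)$. The $L^2$ bound (9) is known in sharper form [13]. Step 1 uses the same spectral monotonicity as that work, and we include it because we need the intermediate estimate (20).

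**Step 1: decay under the heat flow.** Let $X\sim\mu$, and let $\mu^t$ be the law of $X+\sqrt t\,\xi$. Define
$$Q_th(y)=\mathbb E[h(X)\mid X+\sqrt t\,\xi=y],\qquad P_tg(x)=\mathbb E\,g(x+\sqrt t\,\xi).$$
These are mutually adjoint contractions between $L^2(\mu)$ and $L^2(\mu^t)$.

For tempered $h\ne0$, put $v(t)=\|Q_th\|_{\mu^t}^2$ and $\rho(t)=\|\nabla Q_th\|_{\mu^t}^2/v(t)$. For log-concave $\mu$, Klartag and Putterman [11, Lemma 2.5 and proof of Theorem 2.4] show that
$$v'=-\rho v,\qquad\|\nabla Q_th\|_{\mu^t}\le\|\nabla h\|,\qquad\rho'\le v^{-1}\mathbb E_{\mu^t}\big\langle(\nabla^2\log\mu^t)\nabla Q_th,\nabla Q_th\big\rangle.$$
In our case $\nabla^2\log\mu^t\preceq-(1+t)^{-1}I_d$, so $(1+t)\rho(t)$ is non-increasing.

Suppose $h\perp\mathcal P_j$. By Jensen's inequality, the density of $\mu^t$ is at least $e^{-d/(2t)}$ times that of $\mathcal N(0,tI_d)$. With $X'$ an independent copy of $X$, a Gaussian integration gives, as $t\to\infty$,
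$$v(t)\le e^{d/(2t)}\,\mathbb E\big[h(X)h(X')e^{X^TX'/t}\big]=O(t^{-j-1}).$$
The last step holds because the Taylor terms of degree at most $j$ vanish.

If $(1+t)\rho(t)<j+1$ at some time, then monotonicity would force $v$ to decay more slowly than this. Hence $(1+t)\rho\ge j+1$ throughout, and $v(t)\le(1+t)^{-j-1}\|h\|^2$. By density and duality, $f^t=P_tQ_tf$ satisfies
$$\|f^t-\Pi_jf^t\|\le(1+t)^{-(j+1)/2}\|f\|.\tag{20}$$

**Step 2: Sobolev approximation.** Since $0\preceq P_tQ_t\preceq1$,
$$\|f-f^t\|^2\le\|f\|^2-\|Q_tf\|_{\mu^t}^2\le t\|\nabla f\|^2.$$
Take $t=k^{-1/2}$. Applying (20) to $f-\mathbb E_\mu f$ and using the Poincaré inequality proves (9).

We also have $\|\nabla f^t\|\le\|\nabla f\|\le\|\mathcal A_\mu f\|$. Therefore
$$\|\nabla(f-f^t)\|^2\le2\,\mathbb E_\mu\langle\mathcal A_\mu f,f-f^t\rangle\le2\sqrt t\,\|\mathcal A_\mu f\|^2.$$
Polynomials are dense in $L^2(\mu)$. Applying (1) and (20) to each $(\Pi_j-\Pi_{j-1})f^t$ gives
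$$\|f^t-\Pi_kf^t\|_{1,\mu}\le\sum_{j>k}\sqrt{2j/s}\,(1+t)^{-j/2}\|f\|\le Cs^{-1/2}k^{-1/8}\|f\|.$$
Thus (10) holds with $\Pi_kP_tQ_t$ in place of $\mathcal J$.

**Step 3: a polynomial kernel that is bounded on Schatten classes.** Let $\xi'$ be an independent copy of $\xi$. We use three known results.

- For a locally Lipschitz function $G$ with values in a Banach space $B$, and $r\ge1$, we have $\|G(\xi)-\mathbb EG(\xi)\|_{L^r(B)}\le\frac\pi2\|\nabla G(\xi)\xi'\|_{L^r(B)}$ [14].
- For $1<r<\infty$, the projection $G\mapsto\sum_a\mathbb E[G\xi_a]\xi_a$ is bounded on $L^r(S_r)$, where $S_r$ is the Schatten class. The bound depends only on $r$. This is the $K$-convexity of $S_r$ [15].
- The measure $\mu$ is the image of the standard Gaussian under a $1$-Lipschitz map [17].

The first inequality then holds with $X\sim\mu$ in place of $\xi$. Indeed, for a contraction $T$, the vector $T\xi'$ is a conditional expectation of a standard Gaussian, so Jensen's inequality removes the Jacobian of the map. Iterating with independent Gaussians $\xi^1,\dots,\xi^k$, every $B$-valued $\Phi\in\mathcal P_k$ satisfies
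$$\|\Phi\|_{L^r(\mu;B)}\le\sum_{j=0}^k(\pi/2)^j\big\|(\mathbb E_\mu\nabla^j\Phi)[\xi^1,\dots,\xi^j]\big\|_{L^r(B)}.\tag{21}$$

For a function $G$ of $(\xi^1,\dots,\xi^k)$, let $T_j(G)=\mathbb E[G\,\xi^1\otimes\dots\otimes\xi^j]$. Define $\mathcal SG$ to be the polynomial $\Phi\in\mathcal P_k$ for which $\mathbb E_\mu\nabla^j\Phi$ is the symmetrization of $T_j(G)$, for $0\le j\le k$. These conditions are triangular, so they determine $\Phi$ uniquely.

The function $T_j(G)[\xi^1,\dots,\xi^j]$ is obtained from $G$ by applying the Gaussian projection in the first $j$ variables and averaging over the others. Symmetrization does not increase its norm. By (21), $\mathcal S$ has norm at most $C^k$ on $L^r(S_r)$ for $r\in\{4/3,2,4\}$. By duality, $\mathcal K=\mathcal S\mathcal S^*$ has norm at most some $a=C^k$ on both $L^2(\mu)$ and $L^4(\mu;S_4)$.

Conversely, every $\Phi\in\mathcal P_k$ equals $\mathcal SG$ with $G=\sum_j(\mathbb E_\mu\nabla^j\Phi)[\xi^1,\dots,\xi^j]$. By (1), $\mathbb E|G|^2\le b\|\Phi\|^2$, where $b=(k+1)(k/s)^k$. Since $\|\Phi\|^2=\mathbb E\langle G,\mathcal S^*\Phi\rangle$, we conclude that
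$$b^{-1}\Pi_k\pre\mathcal K\preceq a\,\Pi_k\quad\text{on }L^2(\mu).$$

**Step 4: the operator $\mathcal J$.** Let $n=\lceil ab\log k\rceil$ and $\widetilde\Pi=1-(1-\mathcal K/a)^n$. Its range lies in $\mathcal P_k$. It differs from $\Pi_k$ by at most $1/k$ in the operator norm of $L^2(\mu)$. Its norm on $L^4(\mu;S_4)$ is at most $1+2^n\le\Gamma$.

Define $\mathcal J=\widetilde\Pi P_tQ_t$ with $t=k^{-1/2}$. Step 2 and (1) give (10). Since $P_tQ_t$ is a Markov operator preserving $\mu$, (11) follows. ∎

## Appendix B: Elementary Moment Estimates

We prove Lemma 1.

**a.** Write $\mathcal L=\mathcal L(p,q)$. Fix $|v|\le1$, and let $Y=v^Tx/\sqrt d$ and $\varphi(t)=\mathbb E_pe^{tY}-\mathbb E_qe^{tY}$. On $[-1,1]$, both expectations are at most $5$ and $|\varphi|\le3\mathcal L$. Hence $\mathbb Ee^{|Y|}\le10$ under both laws, and $|\varphi^{(j+1)}|\le20\cdot2^{j+1}(j+1)!$ on $[-\frac12,\frac12]$.

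A $j$-th forward difference with step $h\le1/(2j)$ gives
$$|\varphi^{(j)}(0)|\le3\cdot2^j\mathcal Lh^{-j}+20jh\,2^{j+1}(j+1)!.$$
Take $h=\mathcal L^{1/(j+1)}/(2j)$, or let $h\to0$ if $\mathcal L=0$. This proves the claimed bound for $(v^Tx)^j$. Polarization extends it to mixed moments, at the cost of a factor $j^j/j!$.

**b.** By Cauchy–Schwarz it suffices to treat scalar polynomials. Taylor's formula at a point $X\sim\mu$ gives
$$\partial^\alpha\Phi(0)=\sum_j\frac1{j!}\,\mathbb E\big[\nabla^j\partial^\alpha\Phi(X)[(-X)^{\otimes j}]\big].$$
By (1), the bound $\mathbb E_\mu|x|^{2j}\le(4jd)^j$ and $s\ge1/m$, every coefficient of $\Phi$ is at most $(Cmd)^{Cm}\|\Phi\|_\mu$ in absolute value. There are at most $(d+1)^m$ coefficients.

Expanding $(e^{-\tau}x+\sqrt s\,\xi)^\alpha$ and using (3), the moments of $\mu$ and $\nu$ of order at most $2m$ differ by at most $(Cm)^{Cm}(Kd)^{-K}$. So (4) holds with the factor $(Cmd)^{Cm}(Kd)^{-K}$. This is at most $m^{-2}$ when $c$ is small enough.

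**c.** Expand the exponential and bound each empirical moment tensor in Hilbert–Schmidt norm:
$$\mathbb E\sup_{|\eta|\le d^{-1/2}}\big|e^{\Lambda_{\hat p_n}(\eta)}-e^{\Lambda_p(\eta)}\big|\le\sum_{j\ge1}\frac{d^{-j/2}}{j!}\sqrt{\frac{\mathbb E_p|x|^{2j}}n}\le\frac1{\sqrt n}\sum_{j\ge1}\frac{(4j)^{j/2}}{j!}\le\frac C{\sqrt n}.$$
By Markov's inequality, the supremum is at most $n^{-1/4}/2$ with probability at least $1-Cn^{-1/4}$. Since $e^{\Lambda_p}\ge1$, the claim follows. ∎
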